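# The Width of a Markov Boundary: Optimal Trial Size With and Without Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting a patient's outcome under treatment is a central problem in causal inference, and hidden confounding can make arbitrarily many covariates relevant to it. We determine how much data the problem requires, for every causal graph with pre-treatment covariates and with no restriction on the hidden variables. If each covariate takes $k$ values, the answer is $k^{w+o(1)}$ records. The exponent $w$, which we call the *width* of the interventional Markov boundary, is computed by maximum flows, and it can equal three when the boundary is arbitrarily large. Observational data obey an all-or-nothing law. If the conditional effect is identifiable, they can replace the trial. Otherwise even the exact observational distribution does not lower the exponent of the trial size. A single procedure attains both rates without knowing the graph. The same proof gives the optimal exponent for learning any Bayesian network with hidden variables.

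## 1 Introduction

A Markov boundary tells us which variables a predictive model needs. It also seems to tell us how much data the model needs, since $s$ variables with $k$ values each give a table with $k^s$ rows.

Triantafillou, Jabbari and Cooper (2021) brought Markov boundaries to treatment decisions. Their *interventional Markov boundary* (IMB) contains the variables needed to predict an outcome $Y$ after an intervention on a treatment $X$. They were motivated by trials embedded in health systems, where a small randomized sample comes with many observational records. Their method, FindIMB, fits tables on candidate boundaries. It pools the two data sets under the hypothesis that the conditional effect is identifiable, and otherwise fits the table to the trial alone.

Two questions remain. Must the trial grow exponentially with the size of the IMB? And can observational data shrink the trial when the effect is not identifiable? The authors note that such data may still constrain the effect.

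In the minimax sense, the answer to both questions is no. Table 1 summarizes the result.

| Causal graph | Necessary and sufficient sample size |
|---|---|
| No bidirected path between $X$ and $Y$ | $k^{w+o(1)}$ records of either kind |
| A bidirected path between $X$ and $Y$ | $k^{w+o(1)}$ trial records, whatever the number of observational records |

*Table 1: Cost of predicting $Y$ under $do(X)$, for a fixed graph and a fixed small error, as $k\to\infty$. The first row assumes treatment overlap.*

Large $k$ is the relevant regime when a node stands for a group of measurements, such as a laboratory panel. A node with $b$ binary fields has $k=2^b$.

This paper makes three contributions.

- We define the width $w$ and characterize it by disjoint paths. We show that, however large the IMB is, the optimal predictor can be approximately described with about $k^w$ bits (Sec. 3).
- We prove matching lower and upper bounds on the sample size for every graph. The upper bound needs neither the graph nor faithfulness (Sec. 4).
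- We obtain the optimal exponent for learning the observed distribution of any Bayesian network with hidden variables (Corollary 4.3).

## 2 Preliminaries

A causal graph $\mathcal G$ is a DAG over a binary treatment $X$, a binary outcome $Y$, covariates $\mathbf V$, and hidden variables. There are $d\ge1$ covariates, each with $k\geq2$ values. Hidden variables have no parents and are mutually independent. Their state spaces and numbers of children are arbitrary.

A *model* gives a distribution to each hidden variable and a conditional probability table $K_j$ to each observed variable $j$. We write $\log$ for the binary logarithm.

**Assumption 2.1.** The only child of $X$ is $Y$, and $Y$ has no children.

Two observed variables are *siblings*, written $i\leftrightarrow j$, if they share a hidden parent. *Districts* are the connected components of this relation. We call $\mathcal G$ *confounded* if $X$ and $Y$ are in the same district.

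Our target is $\mu(x,\mathbf v)=P(Y=1\mid do(x),\mathbf v)$. Given overlap, it is identifiable exactly when $\mathcal G$ is not confounded (Tian and Pearl, 2002). In the terminology of Triantafillou et al. (2021), this is when the IMB is a causal Markov boundary. A *predictor* is a function $g(x,\mathbf v)\in[0,1]$, and its error is
$$\operatorname{Err}(g)=\sum_{x=0}^1\mathbb E\,\big|g(x,\mathbf V)-\mu(x,\mathbf V)\big| .$$

The observational data $D_o$ are $N_o$ independent records of $(\mathbf V,X,Y)$. The experimental data $D_e$ are $N_e$ independent records from the same population, with $X$ set by a fair coin.

## 3 The Width of a Markov Boundary

### 3.1 Definition

Let $\mathcal G^-$ be $\mathcal G$ with $X$ deleted. In this section, siblings, districts and parents refer to $\mathcal G^-$. For a set $R$ of observed variables, let $R^+$ be $R$ together with its siblings, and let $Pa(R)$ be the set of observed parents of its members.

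Let $\mathbf C$ be the district of $Y$. The covariates in the IMB are $(\mathbf C\cup Pa(\mathbf C))\setminus\{Y\}$.

**Definition 3.1.** The *cost* of a set $R$ is
$$c(R)=|R^+\setminus\{Y\}|+|Pa(R)\setminus R| .$$
The width of a variable $j$, and the width of the IMB, are
$$w_j=\min\{c(R):\ j\in R\subseteq Dis(j)\},\qquad w=\max_{j\in\mathbf C}w_j .$$

Taking $R=\mathbf C$ shows that $w$ is at most the number of covariates in the IMB.

If no parent of $j$ is also its sibling, the minimum is attained at $R=\{j\}$. Then $w_j$ counts the covariates among $j$, its parents and its siblings. Otherwise a larger set can be cheaper. If the only edges of $\mathcal G^-$ are $A\to B$ and $A\leftrightarrow B\leftrightarrow Y$, then $c(\{B\})=3$ and $c(\{A,B\})=2$.

### 3.2 Characterization

All proofs are in the supplement. We first show that $w_j$ counts the covariates that can be routed into the table of $j$.

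A *route* from $j$ consists of a path $j=i_0\leftrightarrow i_1\leftrightarrow\dots\leftrightarrow i_r$, with $r\ge0$, and a *terminal*. The *relays* $i_1,\dots,i_r$ must be covariates. The terminal must be a covariate that equals $i_r$ or is a parent of $i_r$.

**Theorem 3.2.** *The width $w_j$ is the largest number of routes from $j$ with pairwise disjoint sets of relays and distinct terminals. In particular, $w$ can be computed in polynomial time.*

A relay of one route may be the terminal of another.

The next theorem is the main technical result. It says that unrestricted hidden variables cannot create more complexity than these routes do.

**Theorem 3.3.** *For every integer $w\geq0$ there is a constant $\gamma(w)$ with the following property. For all $d$, $k$ and $\varepsilon\in(0,1/2]$, there is a finite set $\mathcal N_w(\varepsilon)$ of predictors with*
$$\ln|\mathcal N_w(\varepsilon)|\le k^{w}\Big(\frac{d\log k}{\varepsilon}\Big)^{\gamma(w)}$$
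*such that, in every model on every graph of width at most $w$, some $g\in\mathcal N_w(\varepsilon)$ has $\operatorname{Err}(g)\le\varepsilon$.*

The idea is to replace each hidden variable by a list of samples from its distribution. Each average over the hidden variable is replaced by an order statistic that discounts the $n$th sample by $1/n$. For a given record, the statistic reads only as far down the list as the information in that record requires. As a result, only about $k^{w_j}$ entries of table $j$ are needed, and the rest can be erased.

## 4 Combining observational and experimental data

We begin with the limit that applies to all methods. Let $q$ be the largest power of two with $2q\le k$, so that $q>k/4$.

**Theorem 4.1.** *Let $\mathcal G$ have width $w$, and consider any procedure that knows $\mathcal G$. In each case below, there is a model on $\mathcal G$ with $P(X=1\mid\mathbf V)=1/2$ in which the expected error is at least $1/8$.*

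1. *$\mathcal G$ is confounded and $N_e\le q^w/2$. This holds even if the procedure is given the exact observational distribution.*
2. *$\mathcal G$ is not confounded and $N_o+N_e\le q^w/2$.*

Assuming faithfulness does not remove the bound. For finite $N_o$ and $N_e$, the expected error is continuous in the tables, and strictly positive faithful models are dense (Meek, 1995). So such a model forces an expected error of at least $1/9$.

Algorithm 1 matches the bound. It selects a width where FindIMB selects a set of features. Write $\mathcal N_s$ for $\mathcal N_s(\varepsilon^3/8)$. For a data set of $n$ records, let $\mathrm{Fit}$ return the predictor that minimizes
$$\text{mean squared error of }g\ +\ \sqrt{\frac{\ln\big(2n(d+1)|\mathcal N_s|\big)}{2n}}\tag{1}$$
over $0\le s\le d$ and $g\in\mathcal N_s$. On an empty data set it returns $1/2$. Below, $C_0$ is a sufficiently large absolute constant.

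> **Algorithm 1**
>
> **Input:** $D_o$, $D_e$, accuracy $\varepsilon$. **Output:** a predictor.
>
> 1. Set $g_o\leftarrow\mathrm{Fit}(D_o)$.
> 2. If $N_e<C_0\varepsilon^{-4}$, return $g_o$.
> 3. Set $g_e\leftarrow\mathrm{Fit}(\text{first half of }D_e)$.
> 4. Return whichever of $g_o,g_e$ has smaller squared error on the second half of $D_e$.

**Theorem 4.2.** *Let the unknown graph $\mathcal G$ have width $w$, let $\varepsilon\in(0,1/2]$, and put*
$$N^\star=k^{w}\Big(\frac{d\log k}{\varepsilon}\Big)^{\gamma'(w)},$$
*where $\gamma'(w)$ is a sufficiently large constant depending only on $w$. Algorithm 1 has expected error at most $\varepsilon$ in each case below.*

1. *$N_e\ge N^\star$.*
2. *$N_o\ge N^\star$, $\mathcal G$ is not confounded, and $P(X=x\mid\mathbf V)\ge\varepsilon$ for both $x$.*

Theorems 4.1 and 4.2 give Table 1. They also show that, for bounded width, the sample size is polynomial in the number of covariates.

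The same law governs the choice of treatment. Treating according to $g$ loses at most $\operatorname{Err}(g)$ in expected outcome. The models in Theorem 4.1 force every treatment rule to lose at least $1/16$.

The argument also applies when there is no treatment or outcome.

**Corollary 4.3.** *Fix a DAG with $k$-valued observed variables and arbitrary hidden roots. Let $\bar w=\max_jw_j$, taken over all observed variables. For every fixed $\varepsilon\in(0,1/4)$, the number of samples necessary and sufficient to learn the observed distribution to expected total variation $\varepsilon$ is $k^{\bar w+o(1)}$.*

## 5 Related work

We know of no earlier work that determines these exponents for general graphs with hidden variables.

**Markov boundaries.** The problem and the IMB are due to Triantafillou et al. (2021), who give no sample size bounds. Our results support their all-or-nothing use of $D_o$ in estimation. They also show that a table on the IMB can be exponentially larger than necessary.

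**Learning Bayesian networks.** Dasgupta (1997) treats networks whose hidden nodes have bounded state spaces. For unrestricted confounders, Acharya et al. (2018) and Bhattacharyya et al. (2022) learn interventional distributions with bounds that are exponential in the district size. Our exponent does not grow with the district size and has a matching lower bound on each graph.

**Constraints of hidden variable models.** Evans (2018) proved that a discrete hidden variable model has the same dimension as the nested Markov model of Richardson et al. (2023). For a bidirected path of $d\ge3$ variables, this dimension is at least $(k-1)^d$. Corollary 4.3 shows that $k^{3+o(1)}$ samples suffice, so parameter counting gives the wrong exponent. Sachs et al. (2026) derive complete sets of constraints for a class of graphs. Our proof does not need to list constraints.

**Combining trials and observational studies.** Kallus et al. (2018) and Gao et al. (2026) obtain savings when the confounding bias is parametric or smoother than the outcome regression. Chen et al. (2021) give minimax rates for an average effect in terms of the size of the bias. We ask what the causal graph alone can provide.

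**Techniques.** The use of Carathéodory's theorem follows Rosset et al. (2018). Replacing a hidden variable by samples is the soft covering idea of Wyner (1975) and Han and Verdú (1993). Our order statistic is a form of priority sampling (Duffield et al., 2007) and is close to the Poisson representation of Li and El Gamal (2018). Passing a parity through a district is the device of Shpitser and Pearl (2006). The new steps are the nesting of order statistics over all hidden variables, the count of the entries they read, and the matching routes.

## 6 Examples

Table 2 compares the two measures of complexity. The edge $X\to Y$ is present throughout.

| Other edges | Covariates in the IMB | Width |
|---|---|---|
| $X\leftrightarrow Y$, and $d$ covariate parents of $Y$ | $d$ | $d$ |
| $X\leftrightarrow A\leftrightarrow B\leftrightarrow Y$ | 2 | 2 |
| The previous row, plus $X\leftrightarrow C\leftrightarrow D\leftrightarrow Y$, $A\to D$, $C\to B$ | 4 | 3 |
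| $X\leftrightarrow V_1\leftrightarrow\dots\leftrightarrow V_d\leftrightarrow Y$, with $d\ge3$ | $d$ | 3 |
| A bidirected square grid of $d\ge9$ covariates, with $X$ and $Y$ siblings of opposite corners | $d$ | 5 |

*Table 2: Size and width of the IMB. The second and third graphs are Figures 1 and 2 of Triantafillou et al. (2021).*

The path illustrates both parts of the law. A table on its IMB has $k^d$ rows for each treatment, yet $k^{3+o(1)}$ trial records suffice. Observational data identify $P(Y\mid do(X),\mathbf W)$ for every proper subset $\mathbf W$ of the covariates. Even so, $\Omega(k^3)$ trial records remain necessary to learn $P(Y\mid do(X),\mathbf V)$.

## 7 Discussion

Under hidden confounding, the number of relevant features and the cost of learning from them are different quantities. The cost is set by the width. Observational data either replace the trial or leave its exponent unchanged.

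These are worst-case statements at a fixed accuracy. Observational data can still help in particular confounded models, or under assumptions beyond the graph. The results are also purely statistical: Algorithm 1 uses exhaustive search, and we have not optimized $\gamma(w)$. Efficient algorithms, the sharp dependence on $\varepsilon$, and post-treatment covariates are left open.

---

# Supplementary Materials: Proofs

## S1 Routes

**Proof of Theorem 3.2.** Build a directed graph with a source for $j$, a relay vertex for each covariate in $Dis(j)\setminus\{j\}$, and a terminal vertex for each covariate. From the source or relay vertex of a variable $i$, draw arcs to the relay vertices of its siblings. Also draw arcs to the terminal vertices of the covariates in $\{i\}\cup Pa(i)$.

Routes are the paths from the source to terminal vertices. By Menger's theorem, the largest number of disjoint routes equals the smallest size of a *separator*, a set of non-source vertices that meets every route.

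For $j\in R\subseteq Dis(j)$, let $\Sigma(R)$ consist of the relay vertices of $R^+\setminus(R\cup\{Y\})$ and the terminal vertices of $(R\cup Pa(R))\setminus\{Y\}$. It has $c(R)$ elements. It is a separator, because a route either leaves $R$ or has its terminal in $R\cup Pa(R)$.

Conversely, given a separator, let $R$ consist of $j$ and the relays reachable from the source without meeting it. The separator then contains $\Sigma(R)$. ∎

## S2 Compression

### The order statistic

Fix an integer $L$. For a bounded sequence $a_1,a_2,\dots\ge0$, let
$$\mathsf T(a)=L\cdot\big(\text{the }L\text{th largest of }a_1/1,\ a_2/2,\ a_3/3,\dots\big).$$
The map $\mathsf T$ is monotone and positively homogeneous.

**Lemma S1.** *Let $u^{(1)},u^{(2)},\dots$ be independent copies of $U$, and let $f\ge0$ be bounded, with mean $\bar f=\mathbb Ef(U)$. Let $0<\eta\le1/2$ and $L\ge2/\eta$. With probability at least $1-2e^{-c\eta^2L}$, where $c>0$ is absolute,*
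$$(1-\eta)\bar f\le\mathsf T\big(f(u^{(1)}),f(u^{(2)}),\dots\big)\le(1+\eta)\bar f .$$

*Proof.* The case $\bar f=0$ is immediate. For $t>0$, the statistic is at least $t$ exactly when
$$S(t)=\#\{n:f(u^{(n)})\ge nt/L\}$$
is at least $L$. This count is a finite sum of independent indicators. Its mean is $\mathbb E\lfloor Lf(U)/t\rfloor\in(L\bar f/t-1,\ L\bar f/t]$.

At $t=(1+\eta)\bar f$ the mean is at most $L/(1+\eta)$. At $t=(1-\eta)\bar f$ it is at least $L(1+\eta/2)$. Chernoff's bounds give the claim. ∎

### The main proposition

In this subsection there is no treatment variable. The observed vector $\mathbf Z$ consists of the $d$ covariates and possibly $Y$, and it has law $P$. Let $\mathbf C$ be any union of districts, and write $\kappa(R)$ for the number of joint values of a set $R$.

Let $U_1,\dots,U_m$ be the hidden parents of $\mathbf C$. All their children lie in $\mathbf C$. Put
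$$F(z,u)=\prod_{j\in\mathbf C}K_j(z_j\mid z_{Pa(j)},u),\qquad Q(z)=\mathbb E\,F(z,U).$$
Then $P=Q\,Q^{\rm out}$, where $Q^{\rm out}$ is the product of the other tables, averaged over the other hidden variables.

**Proposition S2.** *For all $d,k,w$ and $\varepsilon\in(0,1/2]$, there is a finite set $\mathcal Q$ of nonnegative functions of $z$ with*
$$\ln|\mathcal Q|\le k^w(d\log k/\varepsilon)^{O_w(1)}$$
*and the following property. For every model and every union of districts $\mathbf C$ with $\max_{j\in\mathbf C}w_j\le w$, some $\widehat Q\in\mathcal Q$ satisfies*
$$\sum_zQ^{\rm out}(z)\,|\widehat Q(z)-Q(z)|\le\varepsilon .$$

*Proof.* **Step 0: setup.** For each $j\in\mathbf C$, choose $R_j$ attaining $w_j$. Let $H_j$ index the hidden parents of $R_j$. Then
$$|R_j^+|\le w+1,\qquad \kappa(R_j^+)\,\kappa(Pa(R_j)\setminus R_j)\le2k^w.\tag{S1}$$

Merge hidden variables that have the same children. Every child of a variable indexed by $H_j$ lies in $R_j^+$. Hence
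$$|H_j|\le r:=2^{w+1},\qquad m\le\bar m:=(d+1)r .$$

The vector $Q$ has at most $2k^d$ coordinates and is an average over each $U_h$. Apply Carathéodory's theorem to one hidden variable at a time. Without changing $Q$ or $P$, we may assume that each $U_h$ has at most $2k^d+1$ values, all of positive probability. Call its law $p_h$, and put $p(u)=\prod_hp_h(u_h)$.

Set $\eta=\varepsilon/(8\bar m)$ and $\delta=\varepsilon/(6(d+1))$.

**Step 1: a local bound on likelihood ratios.** Define
$$F_h(z,u_{\le h})=\mathbb E[F(z,U)\mid U_{\le h}=u_{\le h}],\qquad\rho_h=F_h/F_{h-1},$$
with $\rho_h=1$ where $F_{h-1}=0$. Thus $F_0=Q$, the ratio $\rho_h$ depends only on $(z,u_{\le h})$, and
$$\sum_{u_h}p_h(u_h)\rho_h=1.\tag{S2}$$

Where $F>0$, put
$$\sigma_j(z,u)=\frac{\prod_{h\in H_j}\rho_h}{\prod_{i\in R_j}K_i}.$$
Take the expectation under the joint law $p(u)F(z,u)Q^{\rm out}(z)$, and use $K_i\le1$ for $i\in R_j^+\setminus R_j$:
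$$\mathbb E\,\sigma_j\le\sum_{z,u}p(u)\,Q^{\rm out}(z)\prod_{h\in H_j}\rho_h\prod_{i\in\mathbf C\setminus R_j^+}K_i .$$

The last product involves no $u_h$ with $h\in H_j$. Summing over these $u_h$ in decreasing order of $h$ therefore removes the ratios, by (S2). What remains is an average of products of the tables of all variables outside $R_j^+$. For each fixed value of $z_{R_j^+}$, it sums to one over the other coordinates. Hence
$$\mathbb E\,\sigma_j\le\kappa(R_j^+).$$

Call $(z,u)$ *good* if $F(z,u)>0$ and $\sigma_j\le\kappa(R_j^+)/\delta$ for every $j\in\mathbf C$. By Markov's inequality, the other pairs have total probability at most $(d+1)\delta$.

**Step 2: pruning.** Fix $z$. View the prefixes $u_{\le h}$ as the nodes of a tree, and give the leaf $u$ the mass $p(u)F(z,u)$.

Delete the leaves that are not good. Then, for $h=m-1,\dots,0$, delete all leaves below each level-$h$ node that retains less than a fraction $1/(\bar m+1)$ of its original mass.

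Such a node has already lost more than a fraction $\bar m/(\bar m+1)$. So each level multiplies the total deleted mass by at most $1+1/\bar m$, and all levels together multiply it by at most $e$.

Let $F'$ equal $F$ on surviving leaves and zero elsewhere. Define $F'_h$ from $F'$ as in Step 1. Then
$$\sum_zQ^{\rm out}(z)F'_0(z)\ge1-e(d+1)\delta\ge1-\varepsilon/2.\tag{S3}$$
Every ancestor of a surviving leaf retains at least a fraction $1/(\bar m+1)$ of its mass. Since $F'_h\le F_h$, every surviving leaf satisfies
$$F'_h/F'_{h-1}\le(\bar m+1)\rho_h\qquad(1\le h\le m).\tag{S4}$$

**Step 3: nested order statistics.** For each $h$, draw an infinite i.i.d. list $u_h^{(1)},u_h^{(2)},\dots$ from $p_h$. Consider the functions of $u_h$ obtained from $F_h$ and $F'_h$ by fixing $(z,u_{<h})$. Over all $h$, there are at most $2\bar m(2k^d+1)^{\bar m}$ of them.

Take $L=\lceil C\bar m\,d\log k/\eta^2\rceil$, with $C$ a large absolute constant. By Lemma S1 and a union bound, there are lists for which the conclusion of the lemma holds for all these functions. Fix such lists.

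For $n\in\mathbb N^m$, write $u^{(n)}=(u_1^{(n_1)},\dots,u_m^{(n_m)})$. Through this substitution we regard $K_j$, $F$ and $F'$ as functions of $(z,n)$.

For any bounded $G(z,n)\ge0$, put $G^{[m]}=G$. Obtain $G^{[h-1]}$ by applying $\mathsf T$ to $G^{[h]}$ in the index $n_h$. Monotonicity, homogeneity and downward induction on $h$ give
$$(1-\eta)^{m-h}F_h\le F^{[h]}\le(1+\eta)^{m-h}F_h,\tag{S5}$$
and the same bounds hold for $F'$.

**Step 4: the entries that are read.** Fix $z$ with $F'_0(z)>0$, and consider the computation of $F'^{[0]}(z)$. At the root, select $L$ indices $n_1$ with the largest values of $F'^{[1]}/n_1$. Repeat this below each selected index, down to level $m$. Call the resulting tuples $n$ the *witnesses* of $z$.

At every level, a witness satisfies
$$F'^{[h]}/n_h\ge F'^{[h-1]}/L>0 .$$
In particular, $u^{(n)}$ is a surviving leaf. Since $m\eta\le1/16$, we have $((1+\eta)/(1-\eta))^m\le2$. Then (S5) and (S4) give
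$$n_h\le A\rho_h,\qquad A:=2L(\bar m+1).$$

Define
$$\alpha_j(z,n)=\prod_{i\in R_j}K_i\prod_{h\in H_j}\frac1{n_h}.$$
This depends only on the *local configuration* $(z_{R_j\cup Pa(R_j)},n_{H_j})$. Surviving leaves are good, so every witness satisfies
$$\alpha_j\ge\frac1{A^r\sigma_j}\ge t_j:=\frac{\delta}{A^r\kappa(R_j^+)}.\tag{S6}$$

Call a local configuration *heavy* if $\alpha_j\ge t_j$. Put $t=\delta/(2k^wA^r)$, so that $t\le t_j$, and put $\ell=1+\ln(1/t)$. In a heavy configuration, $K_j\ge t$ and all indices are at most $1/t$.

For fixed indices, $\prod_{i\in R_j}K_i$ sums to $\kappa(Pa(R_j)\setminus R_j)$ over $z_{R_j\cup Pa(R_j)}$. Also, $\sum_{n\le1/t}1/n\le\ell$. So the sum of $\alpha_j$ over heavy configurations is at most $\ell^r\kappa(Pa(R_j)\setminus R_j)$. By (S1), their number is at most
$$\frac{\ell^r\,\kappa(Pa(R_j)\setminus R_j)}{t_j}\le\frac{2k^w(A\ell)^r}{\delta}.\tag{S7}$$

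**Step 5: erasing the other entries.** An entry of $K_j$ is indexed by the values of $j$ and its observed parents, and by the list positions of its hidden parents. Each local configuration for $j$ determines one such entry.

Keep the entries determined by heavy configurations, rounded down to integer powers of $1-\eta$. Set all other entries to zero. Call the result $\widehat K_j$, and put
$$\widehat F=\prod_{j\in\mathbf C}\widehat K_j,\qquad\widehat Q=\widehat F^{[0]}.$$

Since $\widehat F\le F$, (S5) gives $\widehat Q\le(1+\eta)^mQ$.

By (S6), every witness has $\widehat F\ge(1-\eta)^{|\mathbf C|}F'$. This inequality passes up the tree of witnesses, because $L$ selected children suffice to bound the $L$th largest value from below. Therefore
$$\widehat Q\ge(1-\eta)^{m+|\mathbf C|}F'_0,$$
which also holds trivially where $F'_0=0$.

Bound the positive and negative parts of $\widehat Q-Q$ separately. Using $F'_0\le Q$ and (S3), we obtain
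$$\sum_zQ^{\rm out}|\widehat Q-Q|\le2m\eta+(m+|\mathbf C|)\eta+\varepsilon/2\le\varepsilon .$$

**Step 6: counting.** The numbers $L,\eta,t$ depend only on $d,k,w,\varepsilon$. The function $\widehat Q$ is determined by $\mathbf C$, the parent sets of its members, the order of the hidden variables, and the kept entries. It does not otherwise depend on the lists or on the laws $p_h$.

The graph information takes $O(d^2+d\bar m)$ bits. Each kept entry is specified by observed values, at most $r$ positions bounded by $1/t$, and an exponent bounded by $1+\ell/\eta$. The number of kept entries is at most $d+1$ times (S7).

Apart from the factor $k^w$ in (S7), all these counts and bit lengths are at most $(d\log k/\varepsilon)^{O_w(1)}$. Let $\mathcal Q$ consist of all functions with such a description. ∎

**Proof of Theorem 3.3.** Fix $x$. The intervention $do(x)$ gives a model on $\mathcal G^-$ with law $P_x(\mathbf v,y)$. Apply Proposition S2 at accuracy $\varepsilon/2$, with $\mathbf C$ the district of $Y$. Put
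$$g(x,\mathbf v)=\frac{\widehat Q(\mathbf v,1)}{\widehat Q(\mathbf v,0)+\widehat Q(\mathbf v,1)},$$
with $0/0=1/2$, and let $\widehat P=\widehat Q\,Q^{\rm out}$.

As $Y$ has no children, $Q^{\rm out}$ does not depend on $y$. Hence $g\widehat P(\mathbf v,0)=(1-g)\widehat P(\mathbf v,1)$, and
$$P(\mathbf v)\,|g-\mu|=\big|gP_x(\mathbf v,0)-(1-g)P_x(\mathbf v,1)\big|\le\sum_y\big|P_x(\mathbf v,y)-\widehat P(\mathbf v,y)\big| .$$
Summing over $\mathbf v$ and $x$ gives $\operatorname{Err}(g)\le\varepsilon$. There are at most $|\mathcal Q|^2$ such predictors. ∎

## S3 The lower bound

Write $q=2^b$. We use $2q$ values of each covariate $i$, read as a *symbol* $S_i\in\mathbb F_2^b$ and a *check bit* $B_i\in\mathbb F_2$. Two siblings can share a random element by making it an independent coordinate of a common hidden parent.

**Lemma S3.** *For every $j$, the symbols can be generated so that they are independent and uniform, and so that the mechanism of $j$ can compute an* address *$a$ that is a function of the symbols and is uniform on $q^{w_j}$ values.*

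*Proof.* Take the $w_j$ routes of Theorem 3.2. Each covariate that is not a relay draws a fresh uniform symbol.

Consider a route $\pi$ with relays $i_1,\dots,i_r$, where $r\ge1$, and terminal $\tau$. Let $i_{s-1}$ and $i_s$ share a fresh uniform $\xi_s\in\mathbb F_2^b$. Set
$$S_{i_s}=\xi_s+\xi_{s+1}\quad(1\le s<r),\qquad S_{i_r}=\xi_r+\lambda_\pi S_\tau .$$
If $\tau=i_r$, put $\lambda_\pi=0$. For all other routes, including those with no relays, the coefficient $\lambda_\pi\in\mathbb F_2$ is chosen below.

Without the terms $\lambda_\pi S_\tau$, the symbols are independent and uniform. These terms add the symbol of a parent, which is an invertible operation when performed in topological order. So the symbols are independent and uniform for every choice of coefficients.

For each route put
$$a_\pi=\sum_{s=1}^rS_{i_s}+\lambda_\pi S_\tau .$$
If $r\ge1$, this equals $\xi_1$, which is available to $j$. If $r=0$, it involves only a fresh symbol of $j$ or the symbol of a parent of $j$. So $j$ can compute $a=(a_\pi)_\pi$.

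It remains to make these linear forms independent. Consider their square coefficient matrix on the terminals. If the terminal of $\pi$ is its own last relay, its column has a single nonzero entry, in row $\pi$. Deleting these rows and columns leaves the determinant unchanged.

The remaining determinant is a multilinear polynomial in the free coefficients, and the product of all of them has coefficient one. A nonzero multilinear polynomial over $\mathbb F_2$ is nonzero at some point. Choose the $\lambda_\pi$ to be such a point. ∎

**Proof of Theorem 4.1.** Choose $j\in\mathbf C$ with $w_j=w$, and apply Lemma S3. We build one model for each function $\phi$ from addresses to $\mathbb F_2$.

*Confounded case.* Some $i^\star\in\mathbf C$ is a sibling of $X$. Let their common hidden parent carry two more bits, $X^\star$ and $M$. The bit $X^\star$ is fair. The bit $M$ is fair given $X^\star=1$, and is zero given $X^\star=0$. Set $X=X^\star$.

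Choose a spanning tree of $\mathbf C$ in the sibling graph. Let the endpoints of each tree edge $e$ share a fresh fair bit $\zeta_e$. Each $i\in\mathbf C$ computes
$$\chi_i=\sum_{e\ni i}\zeta_e+\mathbf 1\{i=i^\star\}\,M+\mathbf 1\{i=j\}\,\phi(a)\quad\text{in }\mathbb F_2 .$$
Covariates in $\mathbf C$ output $B_i=\chi_i$, and all other check bits are fresh fair coins. The outcome is $\chi_Y$ under treatment and a fresh fair coin under control.

Root the tree at $Y$. With all other randomness fixed, the map from $(\zeta_e)$ to $(\chi_i)_{i\ne Y}$ is a bijection, as one sees by solving from the leaves. So $\mathbf V$ is uniform on $(2q)^d$ values and independent of $(X^\star,M)$.

Summing the $\chi_i$ shows that the outcome under treatment is
$$Y_1=M+\phi(a)+\sum_{i\in\mathbf C\setminus\{Y\}}B_i.\tag{S8}$$

Among patients treated in the observational data, $M$ is a fair coin. Hence the observational law of $(\mathbf V,X,Y)$ is uniform and does not depend on $\phi$.

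In the whole population, $P(M=1)=1/4$. So $\mu(1,\mathbf v)$ is $1/4$ or $3/4$, according to whether $\phi(a)+\sum_iB_i$ in (S8) is $0$ or $1$.

Now draw $\phi$ uniformly at random. A trial record depends on $\phi$ only at its own address. If $N_e\le q^w/2$, at least half of the addresses do not occur in the trial. At each of them, $\phi(a)$ is a fair coin given all the data, so any prediction of $\mu(1,\mathbf v)$ has expected absolute error at least $1/4$.

The expected error averaged over $\phi$ is therefore at least $1/8$, and some $\phi$ attains this bound.

Since $\mu(0,\mathbf v)=1/2$, any treatment rule is wrong with probability $1/2$ at an unseen address, and it then loses $1/4$. This gives the bound of $1/16$ stated in Sec. 4.

*Unconfounded case.* Use the same construction with $M=0$ and with $X$ an independent fair coin. Now $\mu(1,\mathbf v)\in\{0,1\}$, and each record of either kind depends on $\phi$ at one address at most. The same argument applies with $N_o+N_e$ in place of $N_e$. ∎

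## S4 The upper bound

**Proof of Theorem 4.2.** Let $\|\cdot\|_e$ and $\|\cdot\|_o$ be the $L^2$ norms under the experimental and observational laws of $(X,\mathbf V)$. Then $\operatorname{Err}(g)\le2\|g-\mu\|_e$.

In the trial, the regression of $Y$ on $(X,\mathbf V)$ is $\mu$. If $\mathcal G$ is not confounded, it is also $\mu$ in the observational data. Indeed, no hidden parent of $\mathbf C$ is then a parent of $X$. So the observational law is the factor $Q$ for $do(x)$ times a factor free of $y$.

Consider $\mathrm{Fit}$ on $n$ records whose regression function is $\mu$. Write $\mathrm{pen}_s$ for the second term of (1). By Hoeffding's inequality, with probability at least $1-1/n$, the empirical and true squared errors differ by at most $\mathrm{pen}_s$ for all $s$ and all $g\in\mathcal N_s$.

By Theorem 3.3, some $g\in\mathcal N_w$ has $\|g-\mu\|^2\le\operatorname{Err}(g)\le\varepsilon^3/8$ in either norm. So the fitted predictor $\hat g$ satisfies, in the norm of its own data,
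$$\mathbb E\|\hat g-\mu\|^2\le\varepsilon^3/8+2\,\mathrm{pen}_w+1/n\le\varepsilon^3/4,$$
provided $n\ge\lfloor N^\star/2\rfloor$ and $\gamma'(w)$ is large enough. We also take $\gamma'(w)$ large enough that $N^\star\ge C_0\varepsilon^{-4}$.

In case 1, it follows that $\mathbb E\|g_e-\mu\|_e^2\le\varepsilon^2/8$. In case 2, overlap gives $\|\cdot\|_e^2\le\|\cdot\|_o^2/(2\varepsilon)$, so $\mathbb E\|g_o-\mu\|_e^2\le\varepsilon^2/8$.

Line 2 can return only in case 2, where $g_o$ already meets this bound. By Hoeffding's inequality, the choice in line 4 adds $O(N_e^{-1/2})$ to the expected squared error. This is at most $\varepsilon^2/8$ when $C_0$ is large.

The output therefore satisfies $\mathbb E\|g-\mu\|_e^2\le\varepsilon^2/4$. By Jensen's inequality, its expected error is at most $\varepsilon$. ∎

**Proof of Corollary 4.3.** For the upper bound, apply Proposition S2 at accuracy $\varepsilon/6$, with $\mathbf C$ the set of all observed variables. Then $Q^{\rm out}=1$.

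Replace each member of $\mathcal Q$ by a nearest probability distribution in $L^1$, which at most doubles the approximation error. This gives a finite class $\mathcal P$ with $\ln|\mathcal P|\le k^{\bar w+o(1)}$. The minimum distance estimator over a finite class has expected $L^1$ error at most
$$3\min_{P'\in\mathcal P}\|P'-P\|_1+O\Big(\sqrt{\ln(2|\mathcal P|)/n}\Big)$$
(Devroye and Lugosi, 2001, Ch. 6). So $k^{\bar w+o(1)}$ samples suffice.

For the lower bound, apply Lemma S3 to a variable $j$ with $w_j=\bar w$. Set $B_j=\phi(a)$, and let the other check bits be fair coins.

For uniformly random $\phi$ and at most $q^{\bar w}/2$ samples, at least half of the addresses are unseen. At each unseen address, the two possible conditional laws are equally likely and have disjoint supports. That address contributes at least $q^{-\bar w}$ to the expected $L^1$ error of any estimator. The expected total variation is therefore at least $1/4$. ∎
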